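# A Short Convergence Proof for the Relaxed-Inertial Proximal Point Algorithm for Prox-Convex Functions on Linear Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Grad, Lara and Marcavillaca for the relaxed-inertial proximal point algorithm. The hypotheses are theirs: a lower semicontinuous function that is finite and prox-convex on a linear subspace of $\mathbb R^n$ and attains its minimum there, inertial parameters in a compact subset of $[0,1[$, relaxation parameters in a compact subset of $]0,2[$, and a summability condition. The proof follows the point at which each iterate would come to rest under inertia alone. One difference of squares shows that these points form a quasi-Fejér sequence. The same identity gives the authors' sufficient condition for summability, without their assumption that the inertial parameters are nondecreasing.

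**Keywords:** Proximal point algorithms, Inertial methods, Relaxation, Quasi-Fejér sequences, Prox-convexity.

## 1 Introduction

In this work we simplify the convergence analysis of the relaxed-inertial proximal point algorithm for minimizing a prox-convex function $h$ over a linear subspace $K\subseteq\operatorname{dom}h$ of $\mathbb R^n$. Grad, Lara and Marcavillaca [11, Theorem 3.1] showed that, if a minimizer exists and the parameters stay in the ranges above, then the iterates $x^k$ converge to a minimizer whenever $\sum_k\theta_k\|x^k-x^{k-1}\|^2<+\infty$. Here $\theta_k$ are the inertial parameters. In [11, Theorem 3.2] they derived this summability from an explicit bound on the parameters, for nondecreasing $\{\theta_k\}_k$. We prove both theorems in full.

The established method is due to Alvarez and Attouch [2], and was extended to relaxed iterations in [1, 12]. For a minimizer $p$, one derives a second-order recursive inequality for $\|x^k-p\|^2$. One then passes to the positive parts of the increments, shows that they are summable, and applies Opial's lemma [14]. The sufficient condition requires a further energy, whose sign is not evident and has to be controlled by a separate argument. This is the route of [11] and of the streamlined treatment in [13]. The same recursion appears in the recent work [8] on Hadamard manifolds.

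We change the sequence under study. If the proximal corrections were switched off at step $k$, the iterates would drift to

$$w^k=x^k+(\theta_k+\theta_k\theta_{k+1}+\theta_k\theta_{k+1}\theta_{k+2}+\cdots)(x^k-x^{k-1}).$$

Inertia does not move this point, so $w^{k+1}-w^k$ is a multiple of the proximal correction alone. Expanding $\|w^{k+1}-p\|^2-\|w^k-p\|^2$ gives a first-order inequality, and both theorems follow by summing it. The second-order recursion, the positive parts and the separate sign argument all disappear.

The auxiliary point itself is not new. Up to adding $1$, its coefficients are the weights of Attouch and Cabot [3], who used points of this form in Nesterov-type energies for function values. The closest earlier work is their paper [4], which uses these weights to analyze the relaxed-inertial proximal algorithm with general parameter sequences (see also [5]). For the heavy-ball method, the cancellation of momentum by such a point appears in [9]. Our contribution is to run the entire proof of convergence of the iterates on $\{w^k\}_k$, which we have not seen done before.

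One assertion of [11], namely $\liminf_k h(x^k)=\min_Kh$, needs an argument that is not given there, since lower semicontinuity yields only "$\ge$". We supply it by showing that a function which is finite and prox-convex on a linear subspace is in fact convex on it. This fact is used for that assertion only.

Section 2 contains the definition of prox-convexity and two short lemmas. Section 3 states the algorithm and proves the two theorems and a convergence rate. Section 4 concludes.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a closed set $K\subseteq\mathbb R^n$ and a proper function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with $K\cap\operatorname{dom}h\neq\emptyset$, let

$$\operatorname{Prox}_h(K,u):=\operatorname*{arg\,min}_{x\in K}\Big\{h(x)+\tfrac12\|x-u\|^2\Big\}.$$

**Definition 2.1.** ([10]) The function $h$ is *prox-convex on $K$*, with value $\alpha>0$, if for every $u\in K$ the set $\operatorname{Prox}_h(K,u)$ is nonempty and each of its elements $z$ satisfies

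$$h(z)-h(x)\le\alpha\langle z-u,x-z\rangle,\quad\forall\,x\in K.\tag{2.1}$$

For $z,z'\in\operatorname{Prox}_h(K,u)$, adding the two instances of (2.1) gives $\alpha\|z-z'\|^2\le0$. We therefore treat $\operatorname{Prox}_h(K,u)$ as a point.

The following fact is the classical basis of quasi-Fejér arguments (see [7]).

**Lemma 2.1.** *Let $a_k,b_k,\varepsilon_k\ge0$ satisfy $a_{k+1}+b_k\le a_k+\varepsilon_k$ for all $k\ge0$, and let $\sum_k\varepsilon_k<+\infty$. Then $\{a_k\}_k$ converges and $\sum_kb_k\le a_0+\sum_k\varepsilon_k$.*

*Proof.* The nonnegative quantity $a_k+\sum_{j\ge k}\varepsilon_j$ decreases by at least $b_k$ at step $k$. □

The next lemma serves only to identify the limit of $h(x^k)$. It relies on two textbook facts: a real-valued convex function on a Euclidean space is continuous, and it has a subgradient at every point [15, Corollary 10.1.1 and Theorem 23.4]. Adding a subgradient to its base point, as we do below, is the familiar device of Minty's parametrization (see [6]).

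**Lemma 2.2.** *Let $K$ be a linear subspace of $\mathbb R^n$ and let $h$ be finite and prox-convex on $K$. Then the restriction of $h$ to $K$ is convex, and hence continuous.*

*Proof.* Write $Pu:=\operatorname{Prox}_h(K,u)$ and define

$$f(x):=\sup_{u\in K}\big\{h(Pu)+\alpha\langle u-Pu,x-Pu\rangle\big\},\quad x\in K.$$

This function is convex. By (2.1) we have $f\le h$ on $K$, so $f$ is real-valued. Fix $x\in K$ and choose $v\in K$ such that $\alpha v$ is a subgradient of $f$ at $x$. Put $u:=x+v$ and $z:=Pu$. Since $h(z)\ge f(z)\ge f(x)+\alpha\langle v,z-x\rangle$, we get

$$f(x)\ge h(z)+\alpha\langle u-z,x-z\rangle\ge f(x)+\alpha\|x-z\|^2.$$

Thus $z=x$, and the first inequality becomes $f(x)\ge h(x)$. Hence $h=f$ on $K$. □

## 3 The Relaxed-Inertial Proximal Point Algorithm

We consider the problem $\min_{x\in K}h(x)$ under the hypotheses of [11]:

**(A)** $K$ is a linear subspace of $\mathbb R^n$, the function $h$ is proper, lower semicontinuous and prox-convex on $K$ with value $\alpha>0$, $K\subseteq\operatorname{dom}h$, and $\arg\min_Kh\neq\emptyset$.

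---

**Algorithm 1** ([5, 11])

**Step 0.** Fix $x^0=x^{-1}\in K$, $\theta\in[0,1[$ and $0<\rho'\le\rho''<2$.

**Step 1.** For $k=0,1,\dots$, choose $\theta_k\in[0,\theta]$ and $\rho_k\in[\rho',\rho'']$, and compute

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad z^k=\operatorname{Prox}_h(K,y^k),\qquad x^{k+1}=(1-\rho_k)y^k+\rho_kz^k.$$

---

**Remark 3.1.** All iterates lie in $K$. If $z^k=y^k$, then $y^k$ is a minimizer by (2.1), and the algorithm in [11] stops. We let it continue, so that all sequences are infinite. The analysis below concerns an arbitrary fixed run, so the parameters may be chosen adaptively.

### 3.1 Convergence analysis

We use the abbreviations

$$d^k:=x^k-x^{k-1},\qquad r^k:=x^{k+1}-y^k,\qquad g_k:=h(z^k)-\min_Kh\ge0,$$

and the positive constants $\kappa:=2/\rho''-1$ and $c:=2\rho'/\alpha$. The algorithm gives

$$r^k=\rho_k(z^k-y^k)=d^{k+1}-\theta_kd^k.\tag{3.1}$$

Define

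$$t_k:=\sum_{j\ge k}\theta_k\theta_{k+1}\cdots\theta_j,\qquad w^k:=x^k+t_kd^k\in K.$$

Factoring out $\theta_k$ and comparing with a geometric series, we obtain

$$t_k=\theta_k(1+t_{k+1}),\qquad\theta_k\le t_k\le\frac{\theta_k}{1-\theta},\qquad1+t_k\le\frac1{1-\theta}.\tag{3.2}$$

Both theorems rest on the following estimate.

**Proposition 3.1.** *Assume* (A). *For every $p\in\arg\min_Kh$ and $k\ge0$, writing $t:=t_{k+1}$, we have*

$$\|w^{k+1}-p\|^2+(1+t)\big(\kappa\|r^k\|^2+cg_k\big)\le\|w^k-p\|^2+t(1+t)\big(\|d^{k+1}\|^2-\theta_k^2\|d^k\|^2\big).\tag{3.3}$$

*Proof.* We have $w^{k+1}=x^{k+1}+td^{k+1}$ and, by (3.2), $w^k=y^k+t\theta_kd^k$. Hence (3.1) yields

$$w^{k+1}-w^k=(1+t)r^k,\qquad w^{k+1}+w^k-2p=2(z^k-p)-\Big(\frac2{\rho_k}-1\Big)r^k+t(d^{k+1}+\theta_kd^k).$$

Taking the inner product of these two vectors, and using $r^k=d^{k+1}-\theta_kd^k$ in the last term, we find

$$\frac{\|w^{k+1}-p\|^2-\|w^k-p\|^2}{1+t}=2\langle r^k,z^k-p\rangle-\Big(\frac2{\rho_k}-1\Big)\|r^k\|^2+t\big(\|d^{k+1}\|^2-\theta_k^2\|d^k\|^2\big).$$

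Now $2/\rho_k-1\ge\kappa$, and (2.1) with $u=y^k$ and $x=p$ gives $2\langle r^k,z^k-p\rangle\le-2\rho_kg_k/\alpha\le-cg_k$. □

We can now prove the main theorem, [11, Theorem 3.1]. In part (b) we obtain a limit where [11] states a lower limit.

**Theorem 3.1.** *Assume* (A), *and let $\{x^k\}_k$, $\{y^k\}_k$ and $\{z^k\}_k$ be generated by Algorithm 1. If*

$$\sum_{k=0}^\infty\theta_k\|x^k-x^{k-1}\|^2<+\infty,\tag{3.4}$$

*then:*

(a) *for every $p\in\arg\min_Kh$ the limit $\lim_k\|x^k-p\|$ exists, and*

$$\lim_k\|x^{k+1}-y^k\|=\lim_k\|z^k-y^k\|=\lim_k\big(h(z^k)-h(p)\big)=0;$$

(b) *the three sequences converge to the same point $\overline x\in\arg\min_Kh$, and $\lim_kh(x^k)=\min_Kh$.*

*Proof.* Put $\varepsilon_k:=\theta_k\|d^k\|^2/(1-\theta)^2$, which is summable by (3.4). By (3.2) we have $t_k(1+t_k)\|d^k\|^2\le\varepsilon_k$. So (3.3) gives, for every $p\in\arg\min_Kh$,

$$\|w^{k+1}-p\|^2+\kappa\|r^k\|^2+cg_k\le\|w^k-p\|^2+\varepsilon_{k+1}.$$

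By Lemma 2.1, $\|w^k-p\|$ converges, $r^k\to0$ and $g_k\to0$. As $\|z^k-y^k\|\le\|r^k\|/\rho'$, this proves the three displayed limits in (a).

The points $x^k$ and $y^k$ lie within distance $t_k\|d^k\|\le\sqrt{\varepsilon_k}$ of $w^k$. Therefore $x^k-w^k$, $y^k-w^k$ and $z^k-w^k$ all tend to $0$.

Let $\overline x\in K$ be a cluster point of the bounded sequence $\{w^k\}_k$. It is also a cluster point of $\{z^k\}_k$, so $g_k\to0$ and lower semicontinuity give $\overline x\in\arg\min_Kh$. Consequently $\|w^k-\overline x\|$ converges, and its limit must be $0$. Thus $x^k$, $y^k$ and $z^k$ converge to $\overline x$. In particular, $\|x^k-p\|\to\|\overline x-p\|$ for every $p$. Finally, $h(x^k)\to h(\overline x)$ by Lemma 2.2. □

**Remark 3.2.** (i) Lower semicontinuity alone cannot give $\liminf_kh(x^k)=\min_Kh$. Let $K=\mathbb R$, let $h$ be the indicator function of $\{0\}$, and take $\theta=0$, $\rho_k=1/2$ and $x^0=1$. Every hypothesis except $K\subseteq\operatorname{dom}h$ holds, yet $x^k=2^{-k}$ and $h(x^k)=+\infty$ for all $k$.

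(ii) By Lemma 2.2, every function satisfying (A) is convex on $K$. This does not conflict with the nonconvex prox-convex function $-x^2-x$ on $[0,1]$ from [10], because $[0,1]$ is not a subspace. Nor does it concern the numerical examples in [11, Section 4], where $K\not\subseteq\operatorname{dom}h$. Our proof that the iterates converge uses (2.1) and makes no use of convexity.

### 3.2 Sufficient conditions

The next statement contains [11, Theorem 3.2] and imposes no monotonicity on $\{\theta_k\}_k$.

**Theorem 3.2.** *Assume* (A), *let $\{x^k\}_k$ and $\{z^k\}_k$ be generated by Algorithm 1, and suppose that*

$$\eta:=\kappa(1-\theta)-\frac{\theta(1+\theta)}{1-\theta}>0.\tag{3.5}$$

*Then, for every $p\in\arg\min_Kh$,*

$$\sum_{k=0}^\infty\big(\eta\|x^k-x^{k-1}\|^2+cg_k\big)\le\|x^0-p\|^2,\tag{3.6}$$

*and all conclusions of Theorem 3.1 hold. Condition* (3.5) *is satisfied, in particular, when*

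$$\theta<\beta<1\qquad\text{and}\qquad\rho''=\frac{2(\beta-1)^2}{2(\beta-1)^2+3\beta-1}.\tag{3.7}$$

*Proof.* Set $\mu:=\kappa(1-\theta)$. As in [2], the inequality $2\langle d^{k+1},d^k\rangle\le\|d^{k+1}\|^2+\|d^k\|^2$ and (3.1) give

$$\|r^k\|^2\ge(1-\theta_k)\big(\|d^{k+1}\|^2-\theta_k\|d^k\|^2\big).$$

It follows that $\kappa\|r^k\|^2\ge\mu\big(\|d^{k+1}\|^2-\theta_k\|d^k\|^2\big)$: use $\theta_k\le\theta$ if the bracket is nonnegative, and otherwise there is nothing to prove. Define

$$E_k:=\|w^k-p\|^2+(1+t_k)(\mu-t_k)\|d^k\|^2.$$

We insert the last inequality into (3.3), and use $(1+t_{k+1})\theta_k=t_k$ and $\theta_kt_{k+1}=t_k-\theta_k$. This gives

$$E_{k+1}+cg_k\le\|w^k-p\|^2+t_k(\mu-t_k+\theta_k)\|d^k\|^2=E_k-\big(\mu-(1+\theta_k)t_k\big)\|d^k\|^2.$$

By (3.2) and (3.5), $\mu-t_k\ge\mu-(1+\theta_k)t_k\ge\eta>0$. Hence $E_k\ge0$ and

$$E_{k+1}+\eta\|d^k\|^2+cg_k\le E_k.$$

Since $d^0=0$, we have $E_0=\|x^0-p\|^2$, and summation gives (3.6). Thus (3.4) holds and Theorem 3.1 applies.

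Finally, (3.5) says that $\kappa>\theta(1+\theta)/(1-\theta)^2$, while (3.7) gives $\kappa=\beta(1+\beta)/(1-\beta)^2$. The function $s\mapsto s(1+s)/(1-s)^2$ is strictly increasing on $[0,1[$, so (3.7) implies (3.5). □

Two familiar special cases follow.

**Corollary 3.1.** *Under* (A), *the conclusions of Theorem 3.1 hold for Algorithm 1 if $\theta=0$, and also if $\rho'=\rho''=1$ and $\theta<1/3$.*

*Proof.* In the first case $\eta=\kappa$, and in the second $\eta=(1-3\theta)/(1-\theta)$. □

We also recover the rates of [11, Proposition 3.4], with constants that are no larger. The function $q$ used there satisfies $q(\theta)=(1-\theta)\eta$.

**Proposition 3.2.** *Assume* (A) *and* (3.5). *For every $p\in\arg\min_Kh$ and $k\ge0$,*

$$\min_{0\le j\le k}\|x^{j+1}-x^j\|^2\le\frac{\|x^0-p\|^2}{\eta(k+1)},\qquad\min_{0\le j\le k}h(z^j)-\min_Kh\le\frac{\alpha\|x^0-p\|^2}{2\rho'(k+1)}.$$

*Proof.* In (3.6), bound the smallest of $k+1$ terms by their average. □

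## 4 Conclusions

Under (A), the analysis of Algorithm 1 reduces to one difference of squares for the points $w^k$. With the summability condition (3.4), this identity makes $\{w^k\}_k$ quasi-Fejér, and convergence follows. With the parameter bound (3.5), it gives a nonnegative, nonincreasing energy for arbitrary $\theta_k\in[0,\theta]$. We do not address whether (3.5) is sharp.
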